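# How Inexact Can the Hessian Be? Worst-Case Convergence Radii of Sparse Newton Steps for Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Local guarantees for sparse Newton methods in entropic optimal transport hold in neighborhoods that shrink as the problem becomes ill-conditioned. We ask how large a neighborhood can be guaranteed independently of the data. We study full, unshifted Newton steps on the semi-dual problem with $n$ columns, where the Hessian is replaced by a graph Laplacian of sufficiently small relative error $\varepsilon$. The convergence radius is measured in the maximum norm, in units of the regularization parameter, and in the worst case over costs, marginals and the number of rows.

For the thresholding rule of the Inexact Bregman Sparse Newton (IBSN) method, the radius is $\exp(-\Theta(n\varepsilon))$, up to a factor $O(n)$. For entrywise relative errors it is $\exp(-\Theta(n\varepsilon^3))$, up to the same factor. If only the spectral error is controlled, it lies between $\exp(-O(n\log n))$ and $\exp(-\Omega(n))$, however small $\varepsilon>0$ is. On the hard instances, an Armijo line search accepts any prescribed number of the failing steps. The cubic exponent comes from a maximum principle for networks whose conductances are matrices close to scalars.

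## 1 Introduction

Optimal transport (OT) compares probability vectors $a\in\mathbb R^m_{++}$ and $b\in\mathbb R^n_{++}$ through the linear program

$$\min_{X\ge0}\ \langle C,X\rangle\quad\text{subject to}\quad X\mathbf 1_n=a,\quad X^\top\mathbf 1_m=b. \tag{1}$$

High-accuracy solvers often reduce (1) to a sequence of entropy-regularized subproblems and finish each one with Newton steps. The IBSN method of Pan, Li, Dai and Yan [1] takes these steps on the semi-dual problem. It deletes small transport probabilities and renormalizes the rows, so that its approximate Hessian is again a graph Laplacian. Its authors bound the resulting error in the spectral norm [1, Theorem 4.3] and deduce local quadratic convergence [1, Theorem 5.3].

The constant in that result depends on the smallest positive Hessian eigenvalue. With proximal parameter $\eta$, subproblem $k$ has effective regularization $\eta/(k+1)$, and this eigenvalue can decay exponentially in $k/\eta$. The natural improvement would assume a small *relative* Hessian error and give a neighborhood independent of the data.

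In the energy norm, a relative error $\varepsilon$ only produces a linear contraction factor $O(\varepsilon)$. This suggests that any small constant $\varepsilon$ is harmless. However, the stability of the Hessian is governed by the maximum norm, and the error can grow exponentially in that norm while its energy decreases. In this paper, we determine the exponent of this growth and show that it causes actual failure.

**Contribution.** The results concern full, unshifted steps and $\varepsilon$ below an absolute constant.

- We bound the worst-case convergence radius from both sides in three error models, defined in Section 4.1. The errors may change at every step.

| Hessian error | Convergence guaranteed within | Failure possible within |
|---|---|---|
| Spectral | $\frac cn e^{-Kn\log n}$ | $Ke^{-cn}$ |
| IBSN thresholding | $\frac cn e^{-Kn\varepsilon}$ | $Ke^{-cn\varepsilon}$ |
| Entrywise | $\frac cn e^{-Kn\varepsilon^3}$ | $Ke^{-cn\varepsilon^3}$ |

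- We prove that an $n$-vertex network whose matrix conductances are within relative error $\varepsilon$ of positive scalars has voltage gain at most $2e^{Kn\varepsilon^3}$. The bound depends neither on the scalars nor on the size of the matrices.

All proofs are in Appendix B.

**Notation.** The letters $c$ and $K$ denote positive absolute constants that may change between occurrences. We write $[n]=\{1,\dots,n\}$ and $\operatorname{osc}(x)=\max_jx_j-\min_jx_j$, which is twice the maximum norm modulo constants. The norm $\|\cdot\|$ is Euclidean or spectral. A *Laplacian* is a symmetric matrix $M$ with zero row sums and nonnegative weights $M[j,l]:=-M_{jl}$ for $j\ne l$. Its pseudoinverse is $M^\dagger$.

## 2 Related Work

**Newton methods for OT.** Brauer et al. [2] prove local quadratic convergence in the maximum norm, with a constant exponential in the inverse regularization. Sparse and truncated variants appear in [1, 3, 4, 5, 6]. Box-constrained Newton methods [7] enforce Hessian stability by restricting each step, and He [8] proves lower bounds for them from distant starting points. We know of no earlier determination of how Hessian errors affect a data-independent radius.

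**Approximate Hessians.** Inexact and sketched Newton methods converge locally at a linear rate under a small constant relative error [9, 10]. Our results concern the region in which this happens. That transient growth can shrink a basin of attraction is a standard theme in the study of nonnormal dynamics [11].

**Perturbed networks.** Entrywise perturbation theory for Markov chains gives relative errors of order $n\varepsilon$ [12]. Passive networks with complex admittances can have gain above one [13].

**Sources of the techniques.** Theorem 4.1 is an inductive form of the self-avoiding path expansion [14]. The proof of Theorem 4.2 tests an equilibrium against a monotone vector field, as in the theory of expansive motions [15], with an angular margin as in [16]. It then compares two potentials in the manner of the cubic bound for the overhang problem [17].

## 3 Background

In this section, we normalize the subproblems of [1]. The $k$-th one minimizes

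$$\mathcal L^k(\gamma)=-b^\top\gamma+\eta\sum_ia_i\log\sum_jX^k_{ij}e^{(\gamma_j-C_{ij})/\eta}.$$

Let $\gamma^\star$ be a minimizer, let $\operatorname{diag}(a)P^\star$ be the associated plan, and put $x=(\gamma-\gamma^\star)/\eta$. The transport probabilities, the gradient, and the Hessian multiplied by $\eta$ are

$$P(x)_{ij}=\frac{P^\star_{ij}e^{x_j}}{\sum_lP^\star_{il}e^{x_l}},\qquad g(x)=(P(x)-P^\star)^\top a,\qquad H(x)[j,l]=\sum_ia_iP(x)_{ij}P(x)_{il}.$$

Here $H(x)$ is a Laplacian, and we write $H^\star=H(0)$.

An *instance* is a pair $(a,P^\star)$, where $a$ is a positive probability vector and $P^\star$ is positive and row-stochastic. Every instance occurs in IBSN. Indeed, $X^k$ is a diagonal scaling of $(e^{-kC_{ij}/\eta})$, so it suffices to take $b=P^{\star\top}a$ and $C_{ij}=-\frac{\eta}{k+1}\log P^\star_{ij}$. These costs lie in $[0,1]$ when $k$ is large.

Let $\bar H(x)=\int_0^1H(sx)\,ds$, so that $g(x)=\bar H(x)x$. If $\operatorname{osc}(x)\le\delta$, then

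$$e^{-\delta}\le\frac{P(x)_{ij}}{P^\star_{ij}}\le e^{\delta},\qquad e^{-2\delta}\le\frac{Z[j,l]}{H^\star[j,l]}\le e^{2\delta}\quad\text{for }Z\in\{H(x),\bar H(x)\}. \tag{2}$$

For $0\le\rho<1/n$, Algorithm 1 of [1] leaves a row $i^\star$ of largest mass unchanged. In every other row it deletes the entries of $P(x)$ below $\rho$ and renormalizes. We write $H_\rho(x)$ for the Laplacian formed from the result. IBSN uses the thresholds

$$\rho_v=\eta\|g(x^v)\|/(mn) \tag{3}$$

and searches along $-(H_{\rho_v}+\eta\|g\|I)^{-1}g$. The shift in this direction already rules out a data-independent local rate.

**Lemma 3.1.** *Let $0<\delta\le\eta<1/2$ and $V\ge1$. There are an instance with $n=3$ and a start with $\operatorname{osc}(x^0)=\delta$ such that the shifted iteration, with any step sizes in $[0,1]$, has $\operatorname{osc}(x^v)\ge\delta/3$ for all $v\le V$.*

We therefore study the unshifted system, which is the one introduced in [1, Section 4.1]:

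$$x^{v+1}=x^v-M_v^\dagger g(x^v). \tag{4}$$

Each $M_v$ is a Laplacian whose kernel is spanned by $\mathbf 1_n$.

## 4 Methodology

Section 4.1 specifies the matrices allowed in (4). Section 4.2 states the network estimates used to control the iteration.

### 4.1 Modeling the Hessian error

Call $\rho\ge0$ an *$\varepsilon$-safe threshold* for an instance if

$$2n\rho\le\varepsilon\qquad\text{and}\qquad H_{2\rho}(0)\succeq(1-\varepsilon)H^\star.$$

At the solution, such a threshold removes at most a fraction $\varepsilon$ of each row and of the curvature in each direction. The factor two leaves room for the entries to move. We consider three models.

- **(S) Spectral error:** $(1-\varepsilon)H(x^v)\preceq M_v\preceq(1+\varepsilon)H(x^v)$.
- **(T) Thresholding:** $M_v=H_{\rho_v}(x^v)$, where all $\rho_v$ lie in $[0,\rho]$ for one $\varepsilon$-safe $\rho$.
- **(E) Entrywise error:** $|M_v[j,l]-H(x^v)[j,l]|\le\varepsilon H(x^v)[j,l]$ for all $j\ne l$.

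Model (E) covers weights stored in low precision. By (2), it also covers Hessians reused from nearby points.

For each model, let $r(n,\varepsilon)$ be the supremum of the radii $r$ with the following property: on every instance with $n$ columns, every admissible run of (4) with $\operatorname{osc}(x^0)\le r$ satisfies $\operatorname{osc}(x^v)\to0$.

### 4.2 Networks with matrix conductances

Since the errors vary with $v$, we record the whole trajectory of each coordinate as one vector. The iteration then becomes Kirchhoff's law for matrix-valued conductances.

Let $W_{jl}=W_{lj}>0$ and $A_{jl}=A_{lj}\in\mathbb R^{d\times d}$ for $j\ne l$. The matrices $A_{jl}$ need not be symmetric. For $U=(U_1,\dots,U_n)$ with $U_j\in\mathbb R^d$, define

$$(\mathcal AU)_j=\sum_{l\ne j}A_{jl}(U_j-U_l),\qquad \mathcal E_W(U)=\sum_{j<l}W_{jl}\|U_j-U_l\|^2.$$

Summation by parts gives

$$\langle Z,\mathcal AU\rangle=\sum_{j<l}\langle Z_j-Z_l,A_{jl}(U_j-U_l)\rangle. \tag{5}$$

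We call $U$ *harmonic* at $j$ if $(\mathcal AU)_j=0$. The *gain* $\Gamma(\mathcal A)$ is the least constant such that

$$\max_{j,l}\|U_j-U_l\|\le\Gamma(\mathcal A)\|U_s-U_t\|$$

whenever $s\ne t$ and $U$ is harmonic outside $\{s,t\}$. Positive scalar conductances have gain one, by the maximum principle.

**Theorem 4.1.** *Suppose that $\|A_{jl}\|\le W_{jl}$ for all $j\ne l$, and that $\mathcal E_W(U)\le\Lambda\langle U,\mathcal AU\rangle$ for all $U$, where $\Lambda\ge1$. Then $\Gamma(\mathcal A)\le2\Lambda^n$.*

For conductances within relative error $\varepsilon$ of scalars, this gives the exponent $O(n\varepsilon)$. The next result is our main estimate.

**Theorem 4.2.** *There is an absolute constant $\varepsilon_1>0$ with the following property. If $\varepsilon\le\varepsilon_1$ and $\|A_{jl}-W_{jl}I\|\le\varepsilon W_{jl}$ for all $j\ne l$, then*

$$\Gamma(\mathcal A)\le2\exp(Kn\varepsilon^3).$$

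The proof builds the convex hull of the points $U_j$ one point at a time. Kirchhoff's law always supplies a new point that protrudes from the current hull only in a thin cone of directions. Adding such a point increases the first intrinsic volume very little compared with the second. Since the second is bounded by a multiple of the square of the first, doubling the first takes $\Omega(\varepsilon^{-3})$ points.

## 5 Theoretical Analysis

Throughout this section, $n\ge4$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant.

### 5.1 Convergence inside the radius

Since $g(x)=\bar H(x)x$, iteration (4) is a linear recursion with varying coefficients. The following lemma bounds such recursions.

**Lemma 5.1.** *Suppose that $M_vx^{v+1}=(M_v-\bar H_v)x^v$ for $0\le v<V$, where $V\ge1$ and $M_v,\bar H_v$ are Laplacians. Let $\theta\le1/10$, and let $D\preceq\kappa H^\star$ be a Laplacian. Assume that every $Z\in\{M_v,\bar H_v:v<V\}$ satisfies*

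$$-\theta H^\star\preceq Z-H^\star\preceq\theta H^\star,\qquad |Z[j,l]-H^\star[j,l]|\le D[j,l]\quad(j\ne l).$$

*Then*

$$\operatorname{osc}(x^V)\le16\kappa n\left(\frac{1+5\kappa}{1-5\theta}\right)^n2^{-V}\operatorname{osc}(x^0).$$

*If $D=\kappa H^\star$ and $5\kappa\le\varepsilon_1$, the $n$-th power can be replaced by $\exp(Kn\kappa^3)$.*

The hypotheses hold while the iterates remain near the solution, and the conclusion keeps them there.

**Theorem 5.2.** *Let $\chi$ equal $n\log n$ in model (S), $n\varepsilon$ in model (T), and $n\varepsilon^3$ in model (E). On every instance, every admissible run with $\operatorname{osc}(x^0)\le\frac cn e^{-K\chi}$ satisfies*

$$\operatorname{osc}(x^v)\le Kne^{K\chi}\,2^{-v/2}\operatorname{osc}(x^0)\qquad(v\ge0).$$

No condition number appears. By (2), every entry of the transport plan converges in relative error.

### 5.2 Failure outside the radius

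We now show that the exponential factors are necessary.

**Theorem 5.3.** *Let $\chi$ equal $n$ in model (S), $n\varepsilon$ in model (T), and $n\varepsilon^3$ in model (E). Fix $\eta>0$ and an Armijo parameter $\sigma\in(0,1/2)$. There is $V_1=V_1(n,\varepsilon)$ such that, for every $V_2$, some instance with $n$ columns has an admissible run satisfying:*

1. *$\operatorname{osc}(x^0)\le Ke^{-c\chi}$;*
2. *$\operatorname{osc}(x^v)\ge7$ for all $v\ge V_1$;*
3. *the first $V_2$ full steps pass the Armijo test.*

*In model (T), if $\varepsilon(n-3)\ge1$, the run can be chosen to use exactly the IBSN thresholds (3).*

A line search therefore does not restore a data-independent iteration bound at these distances. For thresholding, the example emulates Picard iteration on a long interval. For entrywise errors, it amplifies a wave on a cylinder of circumference $\Theta(1/\varepsilon)$. The amplitude doubles every $\Theta(1/\varepsilon^2)$ layers, which accounts for the cube.

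**Corollary 5.4.** *The three radii satisfy*

$$\begin{aligned}
\tfrac cn e^{-Kn\log n}&\le r_{\rm S}(n,\varepsilon)\le Ke^{-cn},\\
\tfrac cn e^{-Kn\varepsilon}&\le r_{\rm T}(n,\varepsilon)\le Ke^{-cn\varepsilon},\\
\tfrac cn e^{-Kn\varepsilon^3}&\le r_{\rm E}(n,\varepsilon)\le Ke^{-cn\varepsilon^3}.
\end{aligned}$$

*For $\varepsilon=\varepsilon(n)\in(0,\varepsilon_0]$, the radius is at least $n^{-O(1)}$ exactly when $\varepsilon=O(\log n/n)$ in model (T), and exactly when $\varepsilon=O((\log n/n)^{1/3})$ in model (E). In model (S), no positive accuracy suffices.*

## 6 Conclusion

With a safe threshold and no shift, the sparse Newton step of IBSN has a local guarantee independent of conditioning. Its radius is exponentially small in $n\varepsilon$, and this cannot be improved. Spectral accuracy alone does not predict the radius: entrywise errors of the same size cost only the exponent $n\varepsilon^3$, while general spectral approximations cost an exponent at least linear in $n$ at every accuracy. Appendix A describes the scope of these results.

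## Appendix A: Limitations

The hard instances have strongly graded masses and come from a limiting argument that does not bound the number of rows. They do not describe typical inputs. The bounds leave a factor $O(n)$ and unspecified constants in the exponents. In model (S), the exponents also differ by a factor $\log n$.

Linear systems are assumed to be solved exactly. The lower bounds do not apply to box-constrained steps, and they do not contradict the global convergence of the shifted IBSN iteration.

## Appendix B: Proofs of Theoretical Results

### B.1 Proof of Lemma 3.1

Take $m=1$, so that no entry is deleted. Let $P^\star=(\frac{1-\omega}2,\frac{1-\omega}2,\omega)$ and $x^0=(\delta/2,-\delta/2,\delta/2)$.

For $\omega=0$, a step of size $\alpha\in[0,1]$ preserves the form $(u,-u,\delta/2)$ and maps $u\in(0,\eta]$ to

$$u-\frac{\alpha\tanh u}{1-\tanh^2u+\sqrt2\,\eta\tanh u}.$$

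The denominator exceeds one, so the new value lies in $(0,u]$. Thus $g$ never vanishes and the oscillation stays above $\delta/2$. The shifted step is continuous in $(\omega,x,\alpha)$ wherever $g\ne0$. Compactness of $[0,1]^V$ gives the claim for small $\omega>0$. ∎

### B.2 Proof of Theorem 4.1

The energy hypothesis makes the Dirichlet problem uniquely solvable on every proper subset $J\subset[n]$. Let $U$ be harmonic on $J$. Let $u$ be the scalar function that is $W$-harmonic on $J$ and equals $\|U_l\|$ at each $l\notin J$. We claim that

$$\|U_j\|\le\Lambda^{|J|}u_j\qquad\text{for all }j.$$

This is clear for $j\notin J$, and we use induction on $|J|$. Fix $j\in J$. Let $U'$ and $u'$ be the corresponding solutions on $J\setminus\{j\}$, with value zero at $j$ and unchanged values outside $J$.

The difference $Z=U-U'$ vanishes outside $J$, is harmonic on $J\setminus\{j\}$, and satisfies $(\mathcal AZ)_j=\sum_lA_{jl}U'_l$. Let $\beta$ be the effective $W$-conductance between $j$ and $[n]\setminus J$. The Dirichlet principle, applied to each coordinate, gives

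$$\beta\|U_j\|^2\le\mathcal E_W(Z)\le\Lambda\Big\langle U_j,\sum_lA_{jl}U'_l\Big\rangle\le\Lambda^{|J|}\|U_j\|\sum_lW_{jl}u'_l.$$

The last step uses the induction hypothesis. The current of $u-u'$ out of $j$ equals both $\beta u_j$ and $\sum_lW_{jl}u'_l$, which proves the claim.

Finally, take $J=[n]\setminus\{s,t\}$ and translate so that $U_t=0$. Then $u_j\le\|U_s\|$ for every $j$, and the theorem follows. ∎

### B.3 Proof of Theorem 4.2

We use two facts. Marginals of log-concave functions are log-concave [18]. A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ [19, Lemma 5.5].

**Lemma B.1.** *Let $\mu$ have a log-concave probability density on an open convex set. Let $\xi$ be a positive concave function on that set, or the absolute value of a nonzero linear function. With $c_0=1/40$,*

$$\mu\big(\xi\le c_0\|\xi\|_{L^2(\mu)}\big)\le1/4.$$

*Proof.* In the concave case, $t\mapsto\mu(\xi>t)$ is log-concave and equals one at zero. If $\mu(\xi>t_0)<3/4$, then $\mu(\xi>t)\le(3/4)^{t/t_0}$ for $t\ge t_0$. Integration gives $\|\xi\|_{L^2(\mu)}<6t_0$.

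In the linear case, let the linear function have mean $\beta$ and standard deviation $s$. If $|\beta|\le4s$, the density bound gives probability at most $2\sqrt{17}\,c_0<1/4$. Otherwise, the event requires a deviation from the mean of at least $|\beta|/2>2s$, and Chebyshev's inequality applies. ∎

Let $U$ be harmonic outside $\{s,t\}$, with $U_t=0$. We may assume $d\ge2$, by appending a zero coordinate to $U$ and a diagonal entry $W_{jl}$ to $A_{jl}$. Let $G$ be a standard Gaussian vector in $\mathbb R^d$. For $J\supseteq\{s,t\}$, define

$$h_J(G)=\max_{j\in J}\langle U_j,G\rangle,\qquad w(J)=\mathbb Eh_J,\qquad Q(J)=\mathbb E\big[h_J^2-\|\nabla h_J\|^2\big].$$

Up to normalization, $w$ and $Q$ are the classical Gaussian expressions for the first two intrinsic volumes of the convex hull. We need only the Gaussian Poincaré inequality, which gives

$$Q(J)\le w(J)^2. \tag{6}$$

**Lemma B.2.** *There is an absolute constant $K_1$ such that, whenever $J\ne[n]$, some $j\notin J$ satisfies*

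$$\big(w(J\cup\{j\})-w(J)\big)^2\le K_1\varepsilon^3\big(Q(J\cup\{j\})-Q(J)\big).$$

*Proof.* **Step 1: the increments.** Put $f_j=(\langle U_j,G\rangle-h_J)_+$, so that $h_{J\cup\{j\}}=h_J+f_j$. The increment of $w$ is $\mathbb Ef_j$. On $\{f_j>0\}$ the new maximum is $\langle U_j,G\rangle$. Hence the increment of $Q$ is

$$\mathbb E\big[2\langle U_j,G\rangle f_j-f_j^2-2\langle U_j,\nabla f_j\rangle+\|\nabla f_j\|^2\big]=\mathbb E\big[\|\nabla f_j\|^2-f_j^2\big], \tag{7}$$

by Gaussian integration by parts. If $f_j\equiv0$ for some $j\notin J$, we are done. Assume otherwise.

**Step 2: choosing the point.** Let $\Phi_j=\mathbb E[f_jG]$. This vanishes on $J$, and $U$ is harmonic outside $J$. By (5),

$$\sum_{j<l}\langle\Phi_j-\Phi_l,A_{jl}(U_j-U_l)\rangle=0.$$

Pairs with $f_j\equiv f_l$ contribute zero, and not all pairs are of this kind. So some pair with $f_j\not\equiv f_l$ has a nonpositive contribution. Choose orthonormal coordinates in which

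$$U_j-U_l=\ell e_1,\qquad A_{jl}e_1=W_{jl}(\alpha e_1+\beta e_2).$$

Here $\ell>0$, $\alpha\ge1-\varepsilon\ge1/2$ and $|\beta|\le\varepsilon$. Since $(f_j-f_l)G_1\ge0$, we obtain

$$\mathbb E\big[|f_j-f_l||G_1|\big]\le2\varepsilon\,\mathbb E\big[|f_j-f_l||G_2|\big].$$

Set $\varphi_j=\min(f_j,\ell|G_1|)$, and define $\varphi_l$ likewise. When $G_1\ge0$, we have $f_l=(f_j-\ell G_1)_+$, and the symmetric identity holds when $G_1\le0$. Therefore $|f_j-f_l|=\max(\varphi_j,\varphi_l)$, which lies between $\frac12(\varphi_j+\varphi_l)$ and $\varphi_j+\varphi_l$.

It follows that one of the two indices has $f\not\equiv0$ and

$$\mathbb E[\varphi|G_1|]\le4\varepsilon\,\mathbb E[\varphi|G_2|],\qquad\varphi=\min(f,\ell|G_1|). \tag{8}$$

This index lies outside $J$. We select it and omit the subscript.

**Step 3: its cone is thin.** The set $\mathcal C=\{f>0\}$ is a nonempty open convex cone, and $f$ is concave on it. Let $p=\mathbb P(G\in\mathcal C)$, and let $\mu$ be the law of $G$ conditioned on $\mathcal C$. Write $F,\tau_1,\tau_2$ for the $L^2(\mu)$ norms of $f,G_1,G_2$.

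By Lemma B.1, the inequalities $f>c_0F$ and $|G_1|>c_0\tau_1$ hold together with $\mu$-probability at least $1/2$. Combining this with (8) and the Cauchy–Schwarz inequality yields

$$\tfrac12c_0^2\tau_1\min(F,\ell\tau_1)\le4\varepsilon\tau_2\min(F,\ell\tau_1).$$

Thus $\tau_1\le K\varepsilon\tau_2$.

The inequalities $|G_1|\le2\tau_1$ and $|G_2|>c_0\tau_2$ also hold together with $\mu$-probability at least $1/2$. Under the unconditioned law, $G_1$ and $G_2$ are independent. Markov's inequality for the first and third moments gives

$$\frac p2\le\mathbb P(|G_1|\le2\tau_1)\,\mathbb P(|G_2|>c_0\tau_2)\le K\tau_1\min(\tau_2^{-1},\tau_2^{-3}).$$

Consequently,

$$p\le K\varepsilon,\qquad p\tau_1^2\le K\varepsilon^3. \tag{9}$$

**Step 4: comparing the increments.** Both $f$ and $\nabla f$ vanish almost everywhere outside $\mathcal C$. The Hermite expansion and the Cauchy–Schwarz inequality give

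$$\mathbb E\|\nabla f\|^2\ge2\mathbb Ef^2-2(\mathbb Ef)^2-\|\mathbb E\nabla f\|^2\ge2(1-p)\mathbb Ef^2-p\,\mathbb E\|\nabla f\|^2.$$

For small $\varepsilon_1$, (9) implies $p\le1/7$. Hence $\mathbb Ef^2\le\frac23\mathbb E\|\nabla f\|^2$.

Gaussian integration by parts also gives

$$\mathbb Ef=\mathbb E[G_1(G_1f-\partial_1f)],\qquad \mathbb E(G_1f-\partial_1f)^2=\mathbb Ef^2+\mathbb E(\partial_1f)^2.$$

Applying the Cauchy–Schwarz inequality on $\mathcal C$, we conclude that

$$(\mathbb Ef)^2\le p\tau_1^2\,\mathbb E\big[f^2+\|\nabla f\|^2\big]\le5p\tau_1^2\,\mathbb E\big[\|\nabla f\|^2-f^2\big].$$

Equations (7) and (9) finish the proof. ∎

We can now prove the theorem. Start from $J_0=\{s,t\}$ and add vertices by Lemma B.2. Let $w_i$ and $Q_i$ be the values after $i$ additions. Direct calculation gives $w_0=\|U_s\|/\sqrt{2\pi}$ and $Q_0=0$. The lemma shows that $Q_i$ is nondecreasing.

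For $i<i'$, the Cauchy–Schwarz inequality and (6) give

$$(w_{i'}-w_i)^2\le(i'-i)K_1\varepsilon^3(Q_{i'}-Q_i)\le(i'-i)K_1\varepsilon^3w_{i'}^2.$$

So $w$ at most doubles over $\lfloor1/(4K_1\varepsilon^3)\rfloor$ additions. For small $\varepsilon_1$, this implies

$$w([n])\le2^{1+8K_1n\varepsilon^3}w_0.$$

Finally, $w([n])\ge\|U_j-U_l\|/\sqrt{2\pi}$ for all $j,l$. ∎

### B.4 Proof of Lemma 5.1

Put $W_{jl}=H^\star[j,l]$, $N_v=M_v-\bar H_v$, and $Y_j=(2^vx_j^v)_{v=1}^V$. Define the lower bidiagonal $V\times V$ matrix $A_{jl}$ by

$$(A_{jl})_{vv}=M_{v-1}[j,l],\qquad (A_{jl})_{v,v-1}=-2N_{v-1}[j,l].$$

Then $\|A_{jl}-W_{jl}I\|\le5D[j,l]$, and the recursion becomes

$$(\mathcal AY)_j=2(N_0x^0)_j\,e_1. \tag{10}$$

For arbitrary $Z$, let $Z^v\in\mathbb R^n$ collect its $v$-th coordinates. The spectral hypothesis gives

$$\langle Z,\mathcal AZ\rangle=\sum_{v=1}^V(Z^v)^\top M_{v-1}Z^v-2\sum_{v=2}^V(Z^v)^\top N_{v-1}Z^{v-1}\ge(1-5\theta)\mathcal E_W(Z). \tag{11}$$

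Theorem 4.1, with weights $W_{jl}+5D[j,l]$, yields

$$\Gamma(\mathcal A)\le2\left(\frac{1+5\kappa}{1-5\theta}\right)^n.$$

If $D=\kappa H^\star$ and $5\kappa\le\varepsilon_1$, Theorem 4.2 gives $\Gamma(\mathcal A)\le2e^{Kn\kappa^3}$ instead.

By (11), $\mathcal A$ is a bijection from configurations modulo constants to configurations with zero sum. Let $U^{st}$ have source $e_1$ at $s$, source $-e_1$ at $t$, and no other source. Let $R_{st}$ be the effective resistance for the weights $W$. Then

$$\frac{\|U^{st}_s-U^{st}_t\|^2}{R_{st}}\le\mathcal E_W(U^{st})\le2\langle e_1,U^{st}_s-U^{st}_t\rangle,$$

so $\|U^{st}_s-U^{st}_t\|\le2R_{st}$. By (10), up to a constant configuration,

$$Y=\sum_{s<t}2N_0[s,t](x^0_s-x^0_t)U^{st}.$$

Since $|N_0[s,t]|\le2D[s,t]$, it follows that

$$2^V\operatorname{osc}(x^V)\le8\Gamma(\mathcal A)\operatorname{osc}(x^0)\sum_{s<t}D[s,t]R_{st}.$$

The last sum equals $\operatorname{tr}(DH^{\star\dagger})\le\kappa n$. ∎

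### B.5 Proof of Theorem 5.2

Each model becomes larger when $\varepsilon$ increases. In model (S), we may therefore take $\varepsilon=\varepsilon_0$. In models (T) and (E), we may assume $\varepsilon\ge\varepsilon_0/n$, which changes $\chi$ by at most a constant. For small $c$, we then have $\operatorname{osc}(x^0)\le\varepsilon$.

Suppose that $\operatorname{osc}(x^v)\le\varepsilon$ for all $v<V$. We apply Lemma 5.1 with $\bar H_v=\bar H(x^v)$.

**Model (E).** By (2), we can take $D=4\varepsilon H^\star$ and $\theta=\kappa=4\varepsilon$.

**Model (T).** Let $H'$ be the Laplacian with weights $\sum_ia_iP^\star_{ij}P^\star_{il}$, where the sum is restricted to rows in which both entries survive the threshold $2\rho$. Each row loses mass at most $\varepsilon$, so

$$H'\succeq(1-\varepsilon)^2H_{2\rho}(0)\succeq(1-\varepsilon)^3H^\star.$$

By (2), all these entries also survive at $x^v$. Hence

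$$e^{-2\varepsilon}H'[j,l]\le M_v[j,l]\le e^{2\varepsilon}(1-\varepsilon)^{-2}H^\star[j,l].$$

We can take $D=(H^\star-H')+5\varepsilon H^\star$ and $\theta=\kappa=8\varepsilon$.

In both models, the lemma gives

$$\operatorname{osc}(x^V)\le Kn\varepsilon e^{K\chi}2^{-V}\operatorname{osc}(x^0).$$

**Model (S).** Take $\theta=4\varepsilon_0$, $D=H^\star+\sum_{v<V}(M_v+\bar H_v)$ and $\kappa=5V$. Since $\sup_{V\ge1}V^{n+1}2^{-V/2}\le(Kn)^{n+1}$, we obtain

$$\operatorname{osc}(x^V)\le80nV(52V)^n2^{-V}\operatorname{osc}(x^0)\le e^{Kn\log n}2^{-V/2}\operatorname{osc}(x^0).$$

In each case, the assumed bound on $\operatorname{osc}(x^0)$ implies $\operatorname{osc}(x^V)\le\varepsilon$. Induction on $V$ completes the proof. ∎

### B.6 Proof of Theorem 5.3

We first construct failing runs in a triangular model, and then approximate the model by actual instances.

**Step 1: triangular models.** Index the columns by $0,\dots,n-1$ and fix $x_0=0$. Each column $j\ge1$ has finitely many *links*. A link $e$ has an argument

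$$t_e(x)=x_j-\log\sum_{l<j}q^e_le^{x_l},$$

where $q^e$ is a probability vector. It also has a *law* $\phi_e$, which is a positive multiple of $t$, $\sinh t$ or $\tanh(t/2)$. We specify a link by writing $\phi_e(t_e(x))$.

Choose multipliers $\mu_e\ge0$, with at least one positive multiplier in each column. The model step is $x^+=x+\Delta$, where $\Delta_0=0$ and

$$\sum_{e\text{ of }j}\mu_e\phi_e'(t_e)\langle\nabla t_e,\Delta\rangle=-\sum_{e\text{ of }j}\phi_e(t_e)\qquad(j\ge1). \tag{12}$$

This system is triangular with positive diagonal. We call the step *exact* if all multipliers equal one.

Column $1$, the *clock*, has the single link $\tanh(x_1/2)$. Its update is $x_1^+=x_1-\sinh x_1$. Columns $2,\dots,n-2$ form the *amplifier*, and one of their coordinates is its output $u$. Column $n-1$ is the *detector*. The clock and the detector always have multipliers one.

**Step 2: the detector.** Put $\lambda(u)=\log\frac{1+e^u}2$ and $\zeta=x_{n-1}-\lambda(u)$. Give the detector the links $\tanh(\zeta/2)$ and $\zeta/10$. Equation (12) gives

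$$\zeta^+=\nu(\zeta)-B(u,u^+),$$

where

$$\nu(\zeta)=-\frac{\tanh(\zeta/2)-\frac\zeta2\operatorname{sech}^2(\zeta/2)}{\frac12\operatorname{sech}^2(\zeta/2)+\frac1{10}},\qquad B(u,u^+)=\lambda(u^+)-\lambda(u)-\lambda'(u)(u^+-u)\ge0.$$

For $\zeta\ge0$, the numerator in this fraction increases from $0$ to $1$, and the denominator decreases to $1/10$. Thus $|\nu|\le10$ everywhere. Evaluation at $8$ gives $|\nu(\zeta)|\ge9.8$ for $|\zeta|\ge8$.

Convexity of $\lambda$ gives two further bounds:

- If $uu^+\le0$, then $B(u,u^+)\ge B(0,u^+)\ge|u^+|/2-\log2$.
- If $u^+$ lies between $0$ and $u$, then $B(u,u^+)\le B(u,0)\le\log2$.

Let $x'=(x_1,\dots,x_{n-2})$. On these coordinates, the exact step is Newton's method at a nonsingular root. Hence there is $\delta_0\in(0,1/2]$ such that this step at least halves $\|x'\|_\infty$ whenever $\|x'\|_\infty\le\delta_0$. Since also $B\le(u^+-u)^2/8$, the exact step maps the compact set

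$$\mathcal T=\{\|x'\|_\infty\le\delta_0,\ 8\le|\zeta|\le12\}$$

into its interior. Every point of $\mathcal T$ has oscillation at least $7$.

Start the clock and the detector at zero. Suppose that we take $V\ge1$ inexact steps followed by exact steps, and that:

- **(a)** $u^{V-1}u^V\le0$ and $|u^V|\ge38$;
- **(b)** the exact steps drive the amplifier to zero, with $u^{v+1}$ between $0$ and $u^v$.

By (a), $\zeta^V\le-8$. By (b), $9<|\zeta^v|<11$ for all $v>V$. The run therefore enters the interior of $\mathcal T$ at some time $V_1$.

**Step 3: three amplifiers.** Let $N=n-3$, and write $y$ for the amplifier coordinates. In each construction, take $\delta=76\cdot2^{-V}$ and suppose for now that $V\ge1$.

*Model (T).* Set $y_0=0$. For $1\le j\le N$, use the links $y_j-y_{j-1}$ and $\varepsilon\sinh y_j$, with multipliers $1$ and $0$. The inexact step is

$$y_j^+=-\varepsilon\sum_{l=1}^j\sinh y_l.$$

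Start from $y_j=\delta$ for $j\ge1$. By induction, $(-1)^vy^v_j$ is nondecreasing in $j$ and is at least $\delta(\varepsilon j)^v/v!$. Take $u=y_N$ and $V=\lfloor\varepsilon N\rfloor$. Since $V^V/V!\ge2^{V-1}$, condition (a) holds.

The exact step is

$$y_j^+=\frac{y_{j-1}^++\varepsilon\cosh(y_j)(y_j-\tanh y_j)}{1+\varepsilon\cosh y_j}.$$

If $0\le y_1\le\dots\le y_N$, induction on $j$ gives $0\le y^+_{j-1}\le y_j^+\le y_j-\tanh y_j$. Together with odd symmetry, this proves (b).

*Model (S).* Use the links $y_j-y_{j-1}$ and $y_j$, with multipliers $2$ and $0$. Then $y_j^+=y_{j-1}^+-y_{j-1}/2$. The same start gives

$$y^v_j=\delta\,(-1/2)^v\binom{j-1}{v}.$$

Take $u=y_N$ and $V=\lfloor(N-1)/4\rfloor$. Since $\binom{N-1}V\ge4^V$, condition (a) holds. The amplifier is linear, so one exact step sends it to zero, proving (b).

*Model (E).* Let $w=\lceil16/\varepsilon\rceil$, $\vartheta=2\pi/w$ and $T=\lfloor N/w\rfloor-1$. Use coordinates $y_{j,t}$, with $j\in\mathbb Z_w$ and $0\le t\le T$, ordered by increasing $t$. Each coordinate in layer zero has one linear link to column $0$, with multiplier one. Unused columns have the same kind of link and start at zero.

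For $t\ge1$, use the two links

$$\tfrac12(1\pm\varepsilon/2)(y_{j,t}-y_{j\pm1,t-1}),$$

with multipliers $(1\pm\varepsilon/2)^{-1}$. Then $y^+_{j,0}=0$ and

$$y^+_{j,t}=\tfrac12\big(y^+_{j+1,t-1}+y^+_{j-1,t-1}\big)+\tfrac\varepsilon4\big(y_{j+1,t-1}-y_{j-1,t-1}\big).$$

Put $\beta=1-\cos\vartheta$, $\Lambda=\frac\varepsilon2\cot(\vartheta/2)\ge2$ and $V=\lfloor T\beta\rfloor$. Since $\frac\varepsilon2\sin\vartheta=\Lambda\beta$, the recursion has the solution

$$y^v_{j,t}=\delta\,\Lambda^v\,\mathbb P\big(\operatorname{Bin}(t,\beta)\ge v\big)\cos\big(\vartheta j+(v-V)\pi/2\big).$$

Take $u=y_{0,T}$. The law $\operatorname{Bin}(T,\beta)$ has a median at least $\lfloor T\beta\rfloor$ [20]. Hence $u^{V-1}=0$ and $u^V\ge\delta2^{V-1}$, which proves (a). Linearity proves (b).

In all three cases, $V\ge c\chi-K$ and $\operatorname{osc}(x^0)\le2\delta\le Ke^{-c\chi}$. If a construction gives $V<1$, then $\chi\le K$. In that case, give each amplifier column one linear link to column $0$, start at $x'=0$ and $\zeta=10$, and use only exact steps. Exact Hessians are admissible in every model.

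**Step 4: realization by instances.** Fix a compact box whose interior contains the origin, $\mathcal T$, and the model run up to time $V_1$. By continuity, there is $\xi>0$ with the following property. If the start and every step on this box are perturbed by at most $\xi$, the run stays in the box and lies in $\mathcal T$ from time $V_1$ onward. It suffices to realize the model steps to this accuracy.

Write $\operatorname{sig}(t)=1/(1+e^{-t})$. For a link $e$ of column $j$, consider a row with entry $\operatorname{sig}(s)$ in column $j$ and entries $(1-\operatorname{sig}(s))q^e_l$ in columns $l<j$. Per unit mass, it contributes

$$\psi_s(t_e):=\operatorname{sig}(s+t_e)-\operatorname{sig}(s)$$

to $g_j$, and $\psi_s'(t_e)\nabla t_e^\top$ to row $j$ of the Hessian. The identities

$$\tanh(t/2)=2\psi_0(t),\qquad t=\int_{\mathbb R}\psi_s(t)\,ds,\qquad\sinh t=\lim_{s\to\infty}\frac{e^s}2\big(\psi_s(t)+\psi_{-s}(t)\big) \tag{13}$$

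show that finitely many rows of positive mass approximate each law in $C^1$ on bounded intervals. We use one row for each tanh link and two for each sinh link.

Having chosen these rows, multiply the masses of those belonging to column $j$ by $\omega^{j-1}$. Replace every row $P_i$ by $(1-n\omega^n)P_i+\omega^n\mathbf 1_n$, and call the formerly zero entries *fillers*. Normalize the masses, which does not change the steps. For small $\omega>0$, this is a positive instance, and the clock row is the dense row $i^\star$.

Before normalization, divide the $j$-th Newton equation by $\omega^{j-1}$. Rows belonging to later columns contribute $O(\omega)$, as do the fillers. The equation for column $0$ is redundant. Thus, if each row's Hessian contribution is weighted by the multiplier of its link, the step converges as $\omega\to0$ to (12) with the approximating laws. The convergence is uniform on the box.

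To compare quadratic forms, delete row and column $0$ and multiply on both sides by $\operatorname{diag}(\omega^{-(j-1)/2})$. An off-diagonal entry $(j,l)$ then has size $O(\omega^{|j-l|/2})$. The scaled matrix therefore converges uniformly to

$$\operatorname{diag}\Big(\sum_{e\text{ of }j}\mu_e\phi_e'(t_e)\Big), \tag{14}$$

again with the approximating laws.

Finally, start the clock at a small $t_0\in(0,\xi)$ in place of zero, and put $t_{v+1}=t_v-\sinh t_v$. Every $t_v$ is nonzero, and $0<|t_{v+1}|\le|t_v|^3$. The parameter $\omega$ is always chosen last.

**Step 5: admissibility.** In model (E), every multiplier lies in $[1-\varepsilon,1+\varepsilon]$, so the run is admissible. In model (S), the exact and inexact versions of (14) agree for the limiting laws. Sufficiently accurate laws and small $\omega$ therefore make the spectral error less than $\varepsilon$ throughout the box.

For model (T) with $V\ge1$, first fix sufficiently accurate approximations of the linear laws. This fixes $m$. Choose $\rho>0$ so that $2n\rho\le\varepsilon$ and, on the box, every non-filler entry outside the sinh rows exceeds $3\rho$. Define

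$$\hat\rho_v=\frac{\eta|\tanh(t_v/2)|}{\sqrt2\,mn}.$$

For the sinh rows in (13), choose $s$ by $e^{-s}=\sqrt{\hat\rho_{V-1}\hat\rho_V}$. As $t_0\to0$, we have $s\to\infty$ and $\hat\rho_V/\hat\rho_{V-1}\to0$. For small $t_0$, it follows that:

- $2\hat\rho_0\le\rho$;
- the sinh laws have the required accuracy;
- on the box, the smaller non-filler entry of each sinh row lies in $(4\hat\rho_V,\hat\rho_{V-1}/4)$.

As $\omega\to0$, the residual $\|g(x)\|$ tends to $|\tanh(x_1/2)|/\sqrt2$, and the clock update tends to $x_1-\sinh x_1$. Both limits are uniform on the box and over thresholds at most $\rho$. For small $\omega$, induction on $v$ therefore shows that the thresholds (3) satisfy

$$\hat\rho_{V-1}/2\le\rho_v\le\rho\quad(v<V),\qquad\rho_v\le2\hat\rho_V\quad(v\ge V).$$

For the second range, we use that the interval $|x_1|\le\frac32|t_V|$ is reached at time $V$ and is invariant.

In the first range, thresholding turns each sinh row into a unit vector and otherwise deletes only fillers. This realizes the inexact model step. In the second range, it deletes at most fillers and realizes the exact model step.

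At $x=0$, the threshold $2\rho$ likewise removes only the sinh links and fillers. For the limiting laws, each diagonal entry of (14) retains a fraction at least $1/(1+\varepsilon)>1-\varepsilon$. Hence $\rho$ is $\varepsilon$-safe when the approximations are accurate enough and $\omega$ is small.

**Step 6: the Armijo test.** As $\omega\to0$, the normalized objective $(\mathcal L^k-\min\mathcal L^k)/\eta$ converges in $C^1$ on the box to $\log\cosh(x_1/2)$. For small $t\ne0$, the step $t\mapsto t-\sinh t$ decreases this function by $t^2/8+O(t^4)$. The Armijo test requires a decrease of only $\sigma t^2/4+O(t^4)$.

Since $\sigma<1/2$, the test holds strictly at every $t_v$ when $t_0$ is small. Decreasing $\omega$ preserves the first $V_2$ of these inequalities and does not change $V_1$. ∎
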